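# Bounded tables for metric first-order temporal logic at a fixed event rate: a dichotomy, a complete safe fragment and a separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safe fragments of metric first-order temporal logic keep a monitor's tables finite. We determine when the tables stay bounded. Our results cover all future-bounded formulas, safe or not, that compare data only for equality, on traces with a fixed maximal event rate. First, the worst-case number of data values needed to describe the relations of all subformulas is either bounded or linear in the trace length, and deciding which is Tower-complete. Second, in the bounded case the formula can be rewritten, up to a fixed delay, into a Boolean combination of equalities and safe formulas whose tables are bounded for syntactic reasons. One such formula suffices if the output is always finite. Third, for every $d$ we give a safe specification that can be monitored with $2d$ stored values at rate one, although every equivalent future-bounded formula has a subformula whose relation needs $\Omega(m^d)$ bits on traces with $m$ values.

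## 1 Introduction

Monitors for metric first-order temporal logic (MFOTL) usually work bottom-up. At each time-point they compute the relation of satisfying valuations of every subformula. MonPoly and Verimon store these relations as finite tables [3, 18], while other tools use decision diagrams or trees [10, 14]. Tables confine specifications to a fragment of *safe* formulas. Huerta y Munive [11] enlarged this fragment by letting a table's columns vary over time, and proposed rewriting further formulas into safe ones as a next step.

A monitor that runs indefinitely needs more than finiteness. The safe formula "once $p(x)$" has an ever-growing table, whereas some unsafe formulas have infinite relations that a few values describe. Restricting variables to the values seen so far, the usual way of obtaining safety, destroys this advantage. So which formulas can be evaluated in constant space? Do finite tables suffice for them? Can rewriting achieve constant space whenever some monitor does?

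We answer these questions for future-bounded MFOTL with equality at a fixed event rate. Call a formula *bounded* if a constant number of data values always describes the relations of all its subformulas. Our contributions, stated in §3, are the following.

1. Every formula is bounded or needs linearly many values. Boundedness is decidable, with no restriction on quantifiers or negation, and is Tower-complete (§4).
2. Finite tables suffice for bounded formulas. A small safe fragment, in which every *since* overwrites the rows stored under a key, expresses all of them up to Boolean combinations and a fixed delay (§6). Thus symbolic representations of infinite relations add no property to those that can be evaluated bottom-up in constant space.
3. Rewriting cannot always achieve constant space. Some safe specifications have monitors with $O(\log m)$ bits on traces with $m$ values, yet bottom-up evaluation of any equivalent formula needs $\Omega(m^d)$ bits, however relations are represented (§5).

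**Related work.** Chomicki [7] and Basin et al. [3] bound a monitor's memory polynomially in the number of relevant values. Like Chomicki, we let generic values stand for all unseen ones. Raszyk [16] translates arbitrary MFOTL formulas for evaluation with finite tables. Bauer et al. [4] study memory that is independent of the trace length, and Arasu et al. [1] characterise it for select-project-join stream queries. For systems with recursive first-order updates, boundedness of the state is undecidable [2].

The result closest in spirit is the linear-versus-quadratic dichotomy of Leinders and Van den Bussche [12] for intermediate tables in relational algebra. On data words, the values that any monitor must remember are studied in [5]. The logic of [8] and the decomposition of [6] describe a restricted class of constant-space properties. That class excludes "the first value reappears", which our fragment expresses. Our overwriting operator can be seen as a keyed version of the value propagation in [6]. Our third result is a lower bound for cascades of automata, in the tradition of Maler and Pnueli [15].

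## 2 Metric First-Order Temporal Logic

Fix an infinite set $\mathbb D$ of values, finitely many predicates and a finite nonempty set of constants. Terms are variables or constants. Formulas are given by

$$\alpha ::= p(\bar t)\mid t=t\mid\neg\alpha\mid\alpha\wedge\alpha\mid\alpha\vee\alpha\mid\exists x\,\alpha\mid \mathsf Y_I\alpha\mid\mathsf X_I\alpha\mid\alpha\,\mathsf S_I\,\alpha\mid\alpha\,\mathsf U_I\,\alpha,$$

where $I$ is an interval of natural numbers. A trace assigns to each time-point $i$ a finite set of events $p(\bar a)$ and a time-stamp $\tau_i\in\mathbb N$. Time-stamps are monotone and unbounded. Quantifiers range over $\mathbb D$, and

- $\mathsf Y_I\alpha$ holds at $i$ if $i>0$, $\tau_i-\tau_{i-1}\in I$ and $\alpha$ holds at $i-1$;
- $\alpha\,\mathsf S_I\,\beta$ holds at $i$ if, for some $j\le i$ with $\tau_i-\tau_j\in I$, $\beta$ holds at $j$ and $\alpha$ holds on $(j,i]$.

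The operators $\mathsf X_I$ and $\mathsf U_I$ are their mirror images. We omit $I=[0,\infty)$ and write $\mathsf P\alpha$ for $\top\,\mathsf S\,\alpha$ and $\mathsf H\alpha$ for $\neg\mathsf P\neg\alpha$. Trigger and release are expanded through their dualities. A formula is *future-bounded* if every $\mathsf U_I$ has bounded $I$. Its relation at $i$ is $[\![\alpha]\!]_i\subseteq\mathbb D^{\operatorname{fv}\alpha}$, also written $\alpha_i$.

A trace has *rate* $\rho\ge1$ if it has at most $\rho$ events per time-point and at most $\rho$ time-points per time-stamp. All traces and equivalences below refer to a fixed rate.

**Supports.** A *renaming* is a permutation of $\mathbb D$ that moves finitely many values and fixes the constants. The *support* $\operatorname{supp}R$ of a relation is the least finite set, containing the constants, such that every renaming fixing it pointwise preserves $R$. A least such set exists whenever some such set does (see [8]). Apart from constants, the support of a finite table is its set of entries. This remains true if some columns are unconstrained, as in [11]. Complements have the same support.

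A value is *new* if it is not a constant and occurs neither in the finite part of the trace nor in the tuples under discussion.

**Plain formulas.** A formula is *plain* if its only temporal operators are $\mathsf Y_I$ and the untimed $\mathsf S$.

**Lemma 1.** *For each subformula $\psi$ of a future-bounded formula, one can compute a number $h_\psi$ and a plain formula $\psi'$ equivalent to $\mathsf Y^{h_\psi}\psi$, with $h_\psi=0$ for past $\psi$. For non-atomic $\psi$, the formula $\psi'$ is built from $\top$ and the formulas $\chi'$ of its immediate subformulas $\chi$ by Boolean connectives, $\mathsf Y_I$ and at most one outermost $\exists$ or $\mathsf S$.*

*Proof.* We have $\tau_{i+\rho b}\ge\tau_i+b$, and $\mathsf Y^j\mathsf Y_{[e,e]}\top$ tests the gap between time-stamps $j$ steps back. Hence $\mathsf X_I$, and $\mathsf S_I$ and $\mathsf U_I$ with bounded $I$, are Boolean combinations of gap tests and of their operands at boundedly many neighbouring time-points. A sufficient delay moves these into the past.

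For $a>0$, write $\alpha\,\mathsf S_{[a,\infty)}\,\beta$ as $\alpha\,\mathsf S\,\beta^*$. Here $\beta^*$ holds at $i$ if $\beta$ holds at some $j<i$ with $\tau_{i-1}-\tau_j<a\le\tau_i-\tau_j$, and $\alpha$ holds on $(j,i]$. This again involves boundedly many time-points. Finally, $\mathsf Y^h$ commutes with $\wedge,\vee,\exists,\mathsf S$, and $\mathsf Y^h\neg\chi\equiv\mathsf Y^h\top\wedge\neg\mathsf Y^h\chi$. ∎

The *state* of finitely many plain formulas at $i$ consists of the relations of all their subformulas and the number of time-points so far with stamp $\tau_i$. The next state is computable from the state, the next events and the next gap, of which only finitely many cases matter. This update commutes with renamings, so:

- **(F1)** A value enters the support of the state only by occurring in an event.
- **(F2)** If a renaming fixes the support of the state at $u$ pointwise, applying it to the time-points $0,\dots,u$ leaves the states at $u,u+1,\dots$ unchanged.

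## 3 Bounded Tables

Let $s_\varphi(n)$ be the maximum of $|\operatorname{supp}\psi_i|$ over all subformulas $\psi$ of $\varphi$, all traces and all $i\le n$. We call $\varphi$ *bounded* if $s_\varphi$ is bounded. For the safe formulas of [11], this means that all tables have boundedly many rows.

**Theorem 1.** *For every future-bounded $\varphi$ and every rate $\rho$, either $s_\varphi(n)=O(1)$ or $s_\varphi(n)=\Theta(n)$. Deciding which, given $\varphi$ and $\rho$, is Tower-complete. Hardness holds for safe past formulas at rate $1$.*

Tower is the class of problems solvable in time bounded by a tower of exponentials of elementary height, with elementary reductions [17].

The gap does not depend on how relations are represented. On traces over $m$ fixed values, a bounded formula produces $m^{O(1)}$ different relations. An unbounded one reaches a support of size $\Omega(m)$ using at most $m/2$ values, and renaming yields $2^{\Omega(m)}$ different relations.

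**Keyed formulas.** For $\operatorname{fv}\alpha\subseteq\operatorname{fv}\beta$ and $\bar y=\operatorname{fv}\beta\setminus\operatorname{fv}\alpha$, define

$$\alpha\,\mathsf K\,\beta\ :=\ (\alpha\wedge\neg\exists\bar y\,\beta)\ \mathsf S\ \beta .$$

The columns of $\alpha$ act as a key. Rows of $\beta$ replace older rows with the same key, and remain while the key satisfies $\alpha$. If $\bar y$ is empty, $\mathsf K$ coincides with $\mathsf S$.

The *keyed* formulas are generated from $\top$, $p(\bar t)$ and $x=c$, for constants $c$, by:

- $\alpha\wedge\beta$, $\exists x\,\alpha$ and $\mathsf Y_I\alpha$;
- $\alpha\vee\beta$, if $\operatorname{fv}\alpha=\operatorname{fv}\beta$;
- $\alpha\wedge\neg\beta$, $\alpha\wedge x=y$ and $\alpha\wedge x\ne y$, if the free variables of the right conjunct are free in $\alpha$;
- $\alpha\,\mathsf K\,\beta$.

Keyed formulas satisfy Verimon's predicate `safe_formula`, and hence lie in the fragment of [11]. They are bounded at every rate. Indeed, if $\alpha$ and $\beta$ always have at most $a$ and $b$ rows, then $\alpha\,\mathsf K\,\beta$ has at most $(a+1)b$. By induction, a keyed formula with $\ell$ atoms has fewer than $(\rho+1)^\ell$ rows.

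**Theorem 2.** *Let $\varphi$ be future-bounded and bounded at rate $\rho$. One can compute a number $h$, with $h=0$ for past $\varphi$, and a Boolean combination $\theta$ of keyed formulas and equalities such that $[\![\varphi]\!]_i=[\![\theta]\!]_{i+h}$ on all traces of rate $\rho$.*

*If $[\![\varphi]\!]_i$ is always finite, in particular if $\varphi$ is closed, $\theta$ can be taken keyed. If it is always a finite table on some set of columns, with the other columns unconstrained, $\theta$ can be taken to be a disjunction of keyed formulas, one per set of columns.*

Thus a property is defined by a bounded past sentence exactly when it is defined by a keyed sentence.

**Theorem 3.** *For every $d\ge1$ there is a safe past sentence that, at rate $1$, can be monitored with $2d$ stored values and finite control, and has the following property. Every future-bounded formula equivalent to it at rate $1$ has a subformula that takes $2^{\Omega(m^d)}$ different relations on traces over $m$ fixed values. In particular, no such formula is bounded.*

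**Exceptions.** The proofs of Theorems 1 and 2 share a description of $T=\alpha\,\mathsf S\,\beta$ by a finite table. Regard $\alpha$ and $\beta$ as relations on $X=\operatorname{fv}T$. A tuple is *kept* at $i$ if it satisfies $\alpha\wedge\neg\beta$, and *written* otherwise. A kept tuple retains its truth value in $T$, and a written one receives its truth value in $\beta$. We put $T_{-1}=\emptyset$.

For $C\subseteq X$, let $R^C$ be the relation on $C$ obtained from $R$ by giving the other variables distinct new values. A *minor* of $R$ arises by this operation and by identifying variables. It is *proper* if it has fewer variables. Its support lies in that of $R$. Each minor of $T$ is the since of the corresponding minors of $\alpha$ and $\beta$.

From now on, $z$ ranges over injective tuples in $\mathbb D^X$, where $X\neq\emptyset$. Relative to $C$, its *key* is $\kappa=z|_C$ and its *petal* is the set of its other entries. The key is *kept* if it satisfies $(\alpha\wedge\neg\beta)^C$, and *written* otherwise. Using exclusive or, define the *prediction* and the table of *exceptions*:

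$$\Pi(z)=\bigoplus_{C\subsetneq X}T^C(z|_C),\qquad D=\{z\mid T(z)\ne\Pi(z)\}.$$

**Lemma 2.**

(a) *All entries of $D_i$ lie in $\operatorname{supp}T_i$.*

(b) *If some entry of $z$ lies outside the supports of $\alpha_i,\beta_i,\Pi_{i-1},\Pi_i$, then $z\in D_i$ exactly when $z\in D_{i-1}$ and $z$ is kept at $i$.*

(c) *If the petal of $z$ avoids the supports of $\alpha_i$ and $\beta_i$, then $z$ is kept at $i$ exactly when its key is.*

*Proof.* We have $T(z)\oplus\Pi(z)=\bigoplus_{C\subseteq X}T^C(z|_C)$. If $z(x)\notin\operatorname{supp}T$, the terms for $C$ and $C\cup\{x\}$, with $x\notin C$, cancel. This gives (a).

For (b), replace the given entry by a new value. By (a), $T$ and $\Pi$ agree on the resulting tuple at both times. The replacement does not affect the four listed relations, so

$$\Pi_i(z)=\beta_i(z)\vee(\alpha_i(z)\wedge\Pi_{i-1}(z)).$$

Hence $T(z)$ and $\Pi(z)$ become equal if $z$ is written, and are both unchanged if it is kept. Part (c) follows by replacing the petal with new values. ∎

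## 4 Decision of Boundedness

We prove Theorem 1. By Lemma 1, the relation of each subformula of $\varphi'$ is a Boolean combination of gap tests and boundedly many delayed relations of subformulas of $\varphi$. Conversely, each $\psi'$ occurs in $\varphi'$. We may therefore assume that $\varphi$ is plain. The bound $s_\varphi(n)=O(n)$ follows from (F1).

**Pumps.** Let $T$ be a minor, with at least one variable, of a since-subformula. Let $b_i$ consist of the state of that subformula's operands and the relations $T_i^C$ for $C\subsetneq X$. Its update does not involve $T$ itself and commutes with renamings, so (F1) applies. Put $A_i=\operatorname{supp}b_i$.

A *pump* consists of a trace, times $s<t$, and a tuple $z$ with key $\kappa$ and nonempty petal, such that:

1. a renaming that fixes $\kappa$ maps $b_s$ to $b_t$;
2. $\kappa$ is kept throughout $(s,t]$;
3. the petal avoids $A_s\cup A_t$;
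4. $z\in D_t\setminus D_s$.

**Lemma 3.** *If there is a pump, then $s_\varphi(n)=\Omega(n)$.*

*Proof.* Let $w$ be the sequence of event sets and gaps in $(s,t]$. Starting from the prefix up to $s$, we append renamed copies of $w$.

Suppose the current value of $b$ is $\pi_0b_s$, where $\pi_0$ fixes $\kappa$. Choose a renaming $\pi$ that agrees with $\pi_0$ on $A_s$ and $\kappa$, and sends all other values of $w$ and $z$ to new values. By Lemma 2(a), $\pi z$ is currently not an exception, just as $z\notin D_s$. After appending $\pi w$, therefore, $b$ equals $\pi b_t$, the tuple $\pi z$ is an exception, and its petal avoids $\operatorname{supp}b$. Condition 1 allows us to repeat the step.

Later copies use only new values, entries of $\kappa$ and values in the current support. By (F1), the petal of $\pi z$ never re-enters the support. Since $\kappa$ is always kept, Lemma 2(b,c) shows that $\pi z$ remains an exception. After $j$ copies, $\operatorname{supp}T$ has at least $j$ elements. ∎

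**Lemma 4.** *Suppose $|A_i|\le g$ on all traces. Let $L$ be the finite number of pairs $(b_i,\kappa)$ up to renaming, let $k=|X|$, and put $N=4gL+1$. If there is no pump, then always $|D_i|\le N^k(k!)^2$.*

*Proof.* Suppose $D_e$ is larger. Then it contains $N$ tuples with a common key $\kappa$ and pairwise disjoint nonempty petals. This is the sunflower argument [9]: if no $N$ tuples are pairwise disjoint, every tuple has one of fewer than $Nk$ values in one of $k$ columns, and induction on $k$ applies.

Let $c(i)$ count how many of these $N$ tuples lie in $D_i$. At most $2g$ petals meet $A_{i-1}\cup A_i$. By Lemma 2(b,c), we have $c(i)\le c(i-1)+2g$. Moreover, $c(i)\le2g$ if $i=0$ or $\kappa$ is written at $i$. Let $s_0\le e$ be the last time of this kind.

Let $s_{j+1}$ be the first time after $s_j$ at which $c$ exceeds $c(s_j)+2g$. Then $c(s_j)\le2g+4gj$. Since $c(e)=N$, the times $s_0<\dots<s_L\le e$ all exist. Two of them, $s<t$, satisfy condition 1, and the choice of $s_0$ gives condition 2. More than $2g$ of our tuples lie in $D_t\setminus D_s$. One of them has a petal avoiding $A_s\cup A_t$, which completes a pump. ∎

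**The dichotomy.** Suppose $\varphi$ is unbounded, and take a smallest subformula with unbounded support. It is a since, because atoms have bounded support and the other connectives only combine supports of their operands. Take a minor $T$ of it that has unbounded support and the fewest variables.

Then $b$ and all proper minors of $T$ have bounded support. These minors and $D$ determine $T$, so $D$ is unbounded. Lemma 4 gives a pump, and Lemma 3 gives linear growth.

**The upper bound.** If $\varphi$ is bounded, no minor has a pump. Apply Lemma 4 bottom-up, treating the minors of each since in order of their number of variables. Each stage increases the support bound by an elementary function. This yields a computable bound $B$, a tower of exponentials of height elementary in $|\varphi|$ and $\rho$.

The algorithm explores the reachable states up to renaming. It answers "unbounded" if a support exceeds $B$, and "bounded" if the exploration finishes without this happening. This places the problem in Tower. For a bounded formula, the same finite exploration decides whether its relation is ever nonempty and whether it is always finite.

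**The lower bound.** We use nested counters in the manner of Stockmeyer [19], at rate $1$. Take unary predicates $p_j,q_j$, write $P_j=\exists y\,p_j(y)$, and define

$$\begin{aligned}
E_0(x)&=\mathsf P(p_0(x)\wedge\neg\mathsf Y\mathsf Y\top),\\
\mathit{lt}_j(x,y)&=\mathsf P(\mathsf YE_j(x)\wedge E_j(y)\wedge\neg\mathsf YE_j(y)),\\
\mathit{code}_j(x)&=\mathsf Y\big(\neg P_j\ \mathsf S\ (q_j(x)\wedge E_{j-1}(x))\big),\\
\mathit{old}_j(x)&=\mathsf Y\big(\neg P_j\ \mathsf S\ (P_j\wedge \mathit{code}_j(x))\big),\\
\mathit{inc}_j&=\exists x\big(\mathit{code}_j(x)\wedge\neg \mathit{old}_j(x)\wedge\neg\exists y(\mathit{lt}_{j-1}(x,y)\wedge \mathit{old}_j(y)\wedge\neg \mathit{code}_j(y))\big),\\
E_j(y)&=\mathsf P\big(p_j(y)\wedge\neg\mathsf P(P_j\wedge\neg \mathit{inc}_j)\big)\qquad(j\ge1).
\end{aligned}$$

The set $E_j$ only grows, and $\mathit{lt}_j$ orders it by time of admission. Each $p_j$-event carries a subset of $E_{j-1}$, namely the values marked by $q_j$ since the previous such event. Values enter $E_j$ only while these subsets, read as binary numbers, are positive and strictly increasing.

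Hence $|E_j|\le t_j$, where $t_0=2$ and $t_j=2^{t_{j-1}}-1$, and every size up to $t_j$ is attainable. All these formulas are safe and bounded, and have size $2^{O(j)}$.

Given a relational first-order sentence $\vartheta$ and a number $k$, form a safe sentence $\vartheta^*$ as follows. Replace each relation $R(\bar x)$ by $\mathsf P(R(\bar x)\wedge\bigwedge_{x\in\bar x}E_k(x))$, and conjoin each subformula with $E_k$ on its free variables. For a further predicate $r$, the formula

$$\mathsf P\big(r(y)\wedge\vartheta^*\wedge\exists x\,E_k(x)\big)$$

is unbounded exactly when $\vartheta$ has a model with at most $t_k$ elements.

Trakhtenbrot's encoding [13, Chapter 9] turns a Turing machine and its input into a sentence that has a finite model exactly when the machine accepts. In that case some model has size polynomial in the running time. For a machine running in tower time, an elementary $k$ makes $t_k$ exceed this size. This proves hardness and completes Theorem 1. ∎

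Since $E_k$ can have $t_k$ rows, the row bound for keyed formulas also shows that a non-elementary increase in size is unavoidable in Theorem 2.

## 5 Monitoring Examples

**Bounded windows (metric operators).** By Lemma 1, every formula whose intervals are all bounded is bounded at every rate. This includes the case studies of [11].

**Open locks (a pump).** The safe formula $\neg\mathit{release}(x)\ \mathsf S\ \mathit{acquire}(x)$ has a pump with an empty key: acquire a new lock, then let an empty time-point pass. Its table grows linearly.

**Common cause of failures (historically with a disjunction).** An event $\mathit{fail}(a,b)$ reports a failed call from client $a$ to server $b$. The pairs that explain all failures so far satisfy

$$\mathsf H\,\forall a\,\forall b\,\big(\mathit{fail}(a,b)\to a=x\vee b=y\big).$$

After one failure, the relation is $(\{a\}\times\mathbb D)\cup(\mathbb D\times\{b\})$. This is not a finite table on any set of columns, so the formula lies outside the fragment of [11]. Later failures can only shrink each copy of $\mathbb D$ to a singleton or to the empty set, so four values always describe the relation. By Theorem 2, a keyed sentence expresses that an explanation exists.

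**Token relay (constant space that no rewriting attains).** We now prove Theorem 3. Nodes are $d$-tuples of values. The first event, $\mathit{start}(\bar x)$, gives a token to $\bar x$. An event $\mathit{offer}(\bar x,\bar y)$ nominates $\bar y$ as the successor of $\bar x$. An event $\mathit{pass}(\bar x)$ hands the token to the latest nominee of $\bar x$ and cancels all nominations. Only the holder may pass. With $P=\exists\bar x\,\mathit{pass}(\bar x)$, put

$$\begin{aligned}
O(\bar x,\bar y)&=\big(\neg P\ \mathsf S\ \mathit{offer}(\bar x,\bar y)\big)\wedge\big((\neg\exists\bar y'\,\mathit{offer}(\bar x,\bar y'))\ \mathsf S\ \mathit{offer}(\bar x,\bar y)\big),\\
\mathit{holder}(\bar y)&=\neg P\ \mathsf S\ \big((\mathit{start}(\bar y)\wedge\neg\mathsf Y\top)\vee\exists\bar x(\mathit{pass}(\bar x)\wedge\mathsf YO(\bar x,\bar y))\big),\\
\mathit{relay}&=\neg\mathsf P\,\exists\bar x\big(\mathit{pass}(\bar x)\wedge\neg\mathsf Y\,\mathit{holder}(\bar x)\big).
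\end{aligned}$$

This sentence is safe. At rate $1$, a monitor need only store the holder and its latest nominee, if they exist, and whether a violation has occurred.

Let $\varphi$ be an equivalent future-bounded formula, and let $\varphi'$ be its plain version with delay $h$. Consider traces with unit gaps over $m\ge2$ fixed values, so that there are $M=m^d$ nodes. Let $K$ be the number of states that $\varphi'$ reaches. We show that $4K\ge2^{M/2}$. Assume otherwise.

Add to the $m$ values the constants and as many new values as $\varphi'$ has variables. A *cell* is the truth value of one subformula under one valuation over this finite set. The cells determine the state. Order them by increasing size of the subformula. The next value of a cell then depends only on the input, its own old value, and the old and next values of earlier cells.

We claim that for every $c$ there are a set $Z$ of more than $M/2$ nodes and finite traces $w_x$, for $x\in Z$, such that:

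- $w_x$ has no violation, ends with a start or a pass, and has holder $x$;
- the first $c$ cells have the same values after all the $w_x$.

For $c=0$, take $w_x=\mathit{start}(x)$. For the induction step, let $f$ range over the functions from $Z$ to nodes, and let $u_f$ list the events $\mathit{offer}(x,f(x))$. While $u_f$ is read after $w_x$, the first $c$ cells evolve independently of $x$. So cell $c+1$ undergoes a map $\{0,1\}\to\{0,1\}$ that depends only on $f$.

Classify the functions by this map and by the final values of the first $c$ cells. There are at most $4K$ classes, so some class has at least

$$\frac{M^{|Z|}}{4K}>(M/2)^{|Z|}$$

members. For some $x\in Z$, the value $f(x)$ therefore ranges over more than $M/2$ nodes within this class. For each such node $y$, choose $f_y$ in the class with $f_y(x)=y$. The traces $w_x\,u_{f_y}\,\mathit{pass}(x)$ prove the claim for $c+1$.

When $c$ includes all cells, two traces with different holders $x$ and $x'$ lead to the same state. Extend both by $\mathit{pass}(x)$ and $h$ empty time-points. The formula $\varphi'$ gives the same verdict on both, although exactly one has a violation. This is a contradiction.

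By Lemma 1, a state of $\varphi'$ is determined by boundedly many gap tests and relations of subformulas of $\varphi$. Hence one subformula takes $2^{\Omega(M)}$ different relations. ∎

## 6 Correctness of the Rewriting

We prove Theorem 2. A formula is *tame* if it is equivalent to a Boolean combination of keyed formulas and equalities between variables. We show by induction that every subformula of a bounded plain formula is tame. The difficult case is since, where the exceptions must be stored without first collecting all values seen. Throughout, "keyed" is understood up to equivalence.

A *guard* is a keyed formula $G(x)$ with one free variable. We write $G(C)=\bigwedge_{x\in C}G(x)$. The entries of finitely many keyed formulas form a guard, by projection and disjunction. A *period* of a tuple in a formula is a maximal interval on which it satisfies that formula.

**Lemma 5.**

(a) *If $\gamma$ is keyed and $\theta$ is tame with $\operatorname{fv}\theta\subseteq\operatorname{fv}\gamma$, then $\gamma\wedge\theta$ is keyed.*

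(b) *Tame formulas are closed under Boolean connectives, $\mathsf Y_I$, minors and $\exists$.*

(c) *If $\alpha,\beta$ are keyed, $\operatorname{fv}\alpha\subseteq\operatorname{fv}\beta$, and $\alpha\,\mathsf S\,\beta$ has boundedly many rows, then it is keyed.*

*Proof.* (a) Use induction on the Boolean combination, with $\gamma\wedge\neg\theta\equiv\gamma\wedge\neg(\gamma\wedge\theta)$.

(b) For $\mathsf Y_I$, apply it to every keyed component and conjoin $\mathsf Y_I\top$. Giving a variable a new value makes every component containing it false, except a trivial equality. Two free variables of a keyed $\gamma$ are identified by $\exists x(\gamma\wedge x=y)$.

For $\exists y$, it suffices to treat a conjunction of literals that all contain $y$. Let $G$ collect the entries of their keyed components. A witness outside $G$ equals another variable or behaves like a new value, and both cases are minors. For a witness in $G$, distinguish the set $C$ of other variables whose values lie in $G$. Components with a variable outside $C\cup\{y\}$ are false. What remains, conjoined with $G(C\cup\{y\})$, is keyed by (a) and can be projected.

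(c) Since $\alpha\,\mathsf S\,\beta\equiv\beta\vee(\alpha\,\mathsf S\,(\alpha\wedge\mathsf Y\beta))$, we may assume that $\beta$ implies $\alpha$. The since then collects, for each key, the rows of $\beta$ in that key's current period in $\alpha$. Let $Q^{(0)}$ be empty and put

$$\begin{aligned}
N^{(j)}&=\beta\wedge\neg Q^{(j-1)},\\
F^{(j)}&=N^{(j)}\wedge\neg\mathsf Y(\alpha\,\mathsf K\,\exists\bar y\,N^{(j)}),\\
Q^{(j)}&=Q^{(j-1)}\vee(\alpha\,\mathsf K\,F^{(j)}).
\end{aligned}$$

In each period, $Q^{(j)}$ adds the first batch of rows that $Q^{(j-1)}$ misses. These batches are disjoint. If the since has at most $M$ rows, it equals $Q^{(M)}$. ∎

**Remembering hitting sets.** A tuple may avoid being written because one of its entries is always mentioned at the right moment, although not always the same entry. The next lemma remembers such entries. It maintains the usual bounded search tree for hitting sets by keyed formulas.

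**Lemma 6.** *Let $\gamma$ be keyed, $\mu$ tame with $\operatorname{fv}\mu\subseteq\operatorname{fv}\gamma$, $G$ a guard and $k\in\mathbb N$. There is a guard $L$ with the following property. Suppose $\kappa$ satisfies $\gamma$ throughout $[s,t]$. If $|V|\le k$ and $V$ is inclusion-minimal among the sets that meet $G_u$ at every $u\in[s,t]$ with $\kappa\in\mu_u$, then $V\subseteq L_t$.*

*Proof.* For $\kappa\in\gamma_t$, call a time $u\le t$ in its current period a *mark* if $\kappa\in\mu_u$. Let $\lambda(V)$ be the last mark $u$ with $V\cap G_u=\emptyset$. Put $\Lambda_\kappa(V)=G_{\lambda(V)}$, or $\emptyset$ if there is no such mark. Define

$$L^{(0)}=\emptyset,\qquad L^{(j+1)}=L^{(j)}\cup\bigcup\{\Lambda_\kappa(V)\mid\kappa\in\gamma,\ V\subseteq L^{(j)},\ |V|=j\}.$$

Given $V$, start with $V'=\emptyset$ and add one element of $V\cap\Lambda_\kappa(V')$ as long as there is one. This ends with

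$$V'\subseteq V\cap L^{(|V'|)}\quad\text{and}\quad\lambda(V')=\lambda(V), \tag{1}$$

where both marks may be undefined. If $V$ is minimal as in the statement, then $V'=V$. So $L=L^{(k)}$ has the required property.

It remains to define $L^{(j)}$ by a keyed formula. We do so by induction, together with a formula $\Lambda(\kappa,\bar v,y)$ for $|\bar v|=j$. This formula says that $\kappa\in\gamma$, that $\bar v$ lists distinct elements of $L^{(j)}$, and that $y\in\Lambda_\kappa(\bar v)$. Let $\delta$ express the first two conditions, and put

$$\begin{aligned}
\mathit{miss}&=\mu(\kappa)\wedge\textstyle\bigwedge_l\neg G(v_l),\\
\mathit{copy}&=\textstyle\bigvee_{\bar v'\subsetneq\bar v}\big(\mathsf Y\Lambda(\kappa,\bar v',y)\wedge\bigwedge_l\neg\mathsf Y\Lambda(\kappa,\bar v',v_l)\big),\\
\Lambda(\kappa,\bar v,y)&=(\delta\wedge\neg\mathit{miss})\ \mathsf S\ \big((\delta\wedge\mathit{miss}\wedge G(y))\vee(\delta\wedge\neg\mathit{miss}\wedge\mathit{copy})\big).
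\end{aligned}$$

Copying is sound: if $\bar v$ misses the last mark missed by $\bar v'$, that is also the last mark missed by $\bar v$. For completeness, let $e$ begin the current period of $(\kappa,\bar v)$ in $\delta$. If $\lambda(\bar v)\ge e$, the first disjunct inserts the required rows. If $\lambda(\bar v)<e$, then $\kappa\in\gamma_{e-1}$, so $\bar v\not\subseteq L^{(j)}_{e-1}$. Applying (1) at $e-1$ gives a proper subtuple whose rows are copied at $e$.

Both operands are keyed by Lemma 5(a), after distributing over the disjunction in $\mathit{copy}$. The result holds one table of $G$ at most for each row of $\delta$, so Lemma 5(c) applies. Projection gives $L^{(j+1)}$. ∎

**Phases.** We next divide the time for which a tuple is kept into boundedly many parts, each with a known key.

**Lemma 7.** *Let $\alpha,\beta$ be tame relations on $X$, and let the guard $G^{(0)}$ contain their supports. There are a guard $G\supseteq G^{(0)}$ and a number $c$ such that every interval on which a tuple $z$ is kept splits into at most $c$ phases. Each phase has a set $C\subseteq X$ such that:*

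- *throughout the phase, the key $z|_C$ is kept and its entries lie in $G$;*
- *at the first time of the phase, the petal avoids $G^{(0)}$.*

*Proof.* Let $k=|X|$. Obtain $G^{(j+1)}$ by adding to $G^{(j)}$ the guards of Lemma 6, applied to $G^{(0)}$ and $\gamma=G^{(j)}(C)$ for every $C\subsetneq X$. Use two choices of $\mu$, namely $\top$ and "the key is written". Put $G=G^{(k)}$.

We use descending induction on $j$. Consider an interval on which $z$ is kept and a fixed key $\kappa=z|_C$ with $|C|\ge j$ lies in $G^{(j)}$. If $C=X$, the interval is a phase. Otherwise split it into three possibly empty parts:

- $J_1$ ends just before the petal first avoids $G^{(0)}$;
- $J_2$ continues until just before $\kappa$ is next written;
- $J_3$ is the rest.

If nonempty, $J_2$ is a phase. The petal meets $G^{(0)}$ at all times of $J_1$. By Lemma 2(c), it also meets $G^{(0)}$ whenever $\kappa$ is written in $J_3$. With these times as marks, each of $J_1$ and $J_3$ is empty or begins with a mark.

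In either part, choose a minimal subset $V$ of the petal that meets $G^{(0)}$ at all marks of that part so far. It is nonempty. Retain it until it misses a mark, and then choose again. A retained set stays minimal and an abandoned set is never chosen again, so there are at most $2^k$ pieces. By Lemma 6, both $\kappa$ and $V$ lie in $G^{(j+1)}$ throughout each piece, so the induction hypothesis applies. The case $j=0$, $C=\emptyset$ proves the lemma. ∎

**The since operator.**

**Lemma 8.** *If $\alpha,\beta$ are tame and $T=\alpha\,\mathsf S\,\beta$ has bounded support, then $T$ is tame.*

*Proof.* We use induction on $|X|$. The case $X=\emptyset$ follows from Lemma 5. Otherwise all proper minors of $T$ are tame, and so is $\Pi$. Minors describe $T$ on non-injective tuples, and $T=\Pi\oplus D$ on injective ones. It thus suffices to show that $D$ is keyed. By Lemma 2(a), there is $M$ such that $|D|\le M$ on all traces.

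Fix Boolean combinations defining $\alpha,\beta,\Pi$. Let the guard $G^{(0)}$ contain the support of the state of their keyed components, at both the current and the previous time-point. Take $G$ and $c$ from Lemma 7. Call $z$ *inside* when all its entries lie in $G$, and *outside* otherwise. Lemma 2(b) applies whenever $z$ is outside.

*Step 1: reduction to finding a guard.* For a guard $H$, consider the keyed formula

$$T[H]=(H(X)\wedge\alpha)\ \mathsf S\ \Big(H(X)\wedge\big(\beta\vee(\alpha\wedge\neg\mathsf YH(X)\wedge\mathsf Y\Pi)\big)\Big).$$

On a period of $z$ in $H(X)$ that begins at $e$, it follows the recurrence of $T$ from the initial value $\Pi_{e-1}(z)$. Thus, at a time $u$ in that period,

$$T[H]_u(z)=T_u(z)\quad\text{if }z\notin D_{e-1}\text{ or }z\text{ is written in }[e,u]. \tag{2}$$

If $H$ always contains the entries of $D$, then $D$ consists of the injective tuples in $H(X)\wedge(T[H]\oplus\Pi)$, and is keyed. We construct such a guard.

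*Step 2: births.* Let $B$ consist of the injective tuples that are outside and kept now, were inside at the previous time-point, and had $T[G]\ne\Pi$ there. This is keyed by Lemma 5(a). It has two properties.

**(B1)** *If $z\in D_t$ is outside at $t$, then $z\in B_s$ for some $s\le t$ such that $z$ is kept on $[s,t]$.*

Let $w\le t$ be the last time at which $z$ is written, with $w=-1$ if there is none. Let $s\ge\max(w,0)$ be the first time at which $z$ is an outside exception. By Lemma 2(b), $z$ is kept at $s$ and lies in $D_{s-1}$. Hence $s>\max(w,0)$, and $z$ is inside at $s-1$ by minimality. Let this inside period begin at $e$. Either $w\ge e$, or $z\notin D_{e-1}$ by minimality. Equation (2) gives $z\in B_s$.

**(B2)** *If $z\in B_s$, then $z$ is an outside exception at some time $o\le s$, is kept on $(o,s]$, and is inside on $(o,s)$.*

If $z\in D_{s-1}$, take $o=s$ by Lemma 2(b). Otherwise $T[G]$ and $T$ differ on $z$ at $s-1$. By (2), the time just before that inside period serves as $o$.

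*Step 3: the guards.* Write $\mathit{kept}=\alpha\wedge\neg\beta$. Starting from $H^{(0)}=G$, define for each $C\subsetneq X$

$$\begin{aligned}
\mathit{key}_C&=G(C)\wedge\mathit{kept}^C,\\
A^{(j)}&=(H^{(j)}(X)\wedge\mathit{kept})\ \mathsf S\ B,\\
W^{(j)}_C&=\mathit{key}_C\ \mathsf S\ \Big((B\vee\mathsf YA^{(j)})\wedge\mathit{kept}\wedge\mathit{key}_C\wedge\textstyle\bigwedge_{x\in X\setminus C}\neg G^{(0)}(x)\Big).
\end{aligned}$$

Let $H^{(j+1)}$ consist of $H^{(j)}$ and the entries of all the $W^{(j)}_C$.

Suppose $z\in B_s$ is kept on $[s,t]$, and split this interval by Lemma 7. By induction on $j$, the entries of $z$ lie in $H^{(j)}$ throughout the first $j$ phases. Indeed, if phase $j$ has $C=X$, they lie in $G$. Otherwise $z$ satisfies $B\vee\mathsf YA^{(j-1)}$ at the start of the phase. It enters $W^{(j-1)}_C$ there and stays for the whole phase.

With (B1), this shows that $H^{(c)}$ always contains the entries of $D$. It remains to show that every $H^{(j)}$ is keyed. If $H^{(j)}$ is keyed, so is $A^{(j)}$. By Lemma 5(c), we need only bound the number of rows of $W^{(j)}_C$.

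*Step 4: selecting independent tuples.* Fix a trace, a time $t$ and one of the boundedly many keys $\kappa$ satisfying $\mathit{key}_C$ at $t$. Let its current period begin at $p$.

Each tuple $z$ of $W^{(j)}_C$ with this key entered at some time $r\in[p,t]$. It was in $B$ at some time $s\le r$, and is kept on $[s,r]$ and in $A^{(j)}$ on $[s,r)$. Choose $o$ by (B2). Then $z$ is an outside exception at $o$, is kept on $(o,r]$, and has its petal outside $G^{(0)}$ at $r$.

At each $u\in[o,r]$, the tuple lies in $D_u$, $G(X)_u$, $A^{(j)}_u$ or $A^{(j)}_{u-1}$. These tables are bounded. So there is a constant $q$ such that each time belongs to at most $q$ of the intervals $[o,r]$.

Discard the at most $q$ tuples with $o<p$. Then repeatedly select a remaining tuple with least $r$. Discard all tuples whose interval contains this $r$, and all tuples in $D_o\cup D_r$. Each round removes at most $q+2M$ tuples, so it suffices to show that there are at most $M$ rounds.

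Suppose instead that $z_1,\dots,z_{M+1}$ are selected. Then

$$p\le o_1\le r_1<o_2\le r_2<\dots\le r_{M+1}\le t,\qquad z_{l'}\notin D_{o_l}\cup D_{r_l}\ \text{ for }l<l'. \tag{3}$$

*Step 5: a trace with too many exceptions.* To *forget* a value at $u$ is to exchange it with a new value in the time-points $0,\dots,u$. This preserves the rate. We proceed from left to right, forgetting only values that lie neither in $\kappa$ nor in the original $G^{(0)}_u$. By (F2), the formulas $\alpha,\beta,\Pi$ retain their original relations from the time of the latest change onwards.

For $l=1,\dots,M+1$, do the following.

1. If $z_l\notin D_{r_l}$ in the original trace, forget at $o_l$ an entry of $z_l$ that lies outside the original $G_{o_l}$. This entry is not in $\kappa$, because $o_l\ge p$.
2. Forget the petal of $z_l$ at $r_l$. Call the renamed tuple $z_l^*$.

Neither operation changes $T(z_{l'})$, for $l'>l$, at the time of the operation. If $z_{l'}$ contains no forgotten value, the renaming fixes it. Otherwise it is a non-exception before the operation, by (3) and induction, and after it, by Lemma 2(a). Since $\alpha$ and $\beta$ are unchanged, $T(z_{l'})$ is also unchanged at later times.

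When its turn comes, $z_l$ therefore has its original truth value at $o_l$, where it is an exception. If operation 1 is skipped, it is an exception at $r_l$. Otherwise, Lemma 2(a) shows that operation 1 flips $T(z_l)$ at $o_l$. As $z_l$ is kept on $(o_l,r_l]$, its truth value at $r_l$ is flipped too, and it becomes an exception there. In both cases, $z_l^*$ is an exception at $r_l$ after operation 2.

The tuple $z_l^*$ has key $\kappa$, and its petal consists of values absent from the original trace up to $t$. The key is kept until $t$, so $z_l^*$ remains an exception by Lemma 2(b,c). All later renamings fix $z_l^*$ and so preserve its membership in $D$.

The final trace has $M+1$ distinct exceptions at $t$, contradicting the choice of $M$. ∎

**Proof of Theorem 2.** The plain formula $\varphi'$ of Lemma 1 is bounded. Atoms are tame, so Lemmas 5 and 8 show by induction that $\varphi'$ is tame. All constructions are effective: §4 computes the support bounds, and the other bounds follow explicitly from these.

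Let $G$ be a guard containing the support of $\varphi'$, and let $X=\operatorname{fv}\varphi$. If the output is always finite, then $\varphi'\equiv G(X)\wedge\varphi'$, which is keyed by Lemma 5(a). If it is always a finite table on some set of columns, then

$$\varphi'\equiv\bigvee_{C\subseteq X}\big(G(C)\wedge\forall(X\setminus C)\,\varphi'\big).$$

Every disjunct implies $\varphi'$, and the one for the current columns equals it. Each is keyed by Lemma 5(a,b). ∎

## 7 Conclusion

For future-bounded MFOTL with equality at a fixed event rate, we determined what bottom-up evaluation can do in constant space. Boundedness is decidable, and its only alternative is linear growth. Keyed formulas, which are safe and bounded by construction, express all bounded formulas up to Boolean combinations and a fixed delay. No further relaxation of safety can therefore add a property to this class, although it can make specifications much shorter.

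The token relay shows that the class misses some safe specifications with constant-space monitors. Its small monitor uses the current holder to decide which nomination to retain, and that nomination to find the next holder. Recursive rules [20] provide such feedback. By Theorem 3, feedback can save memory even for properties that are expressible without it.

**Future work.** Our proofs rely on arbitrary renamings of data, so they do not cover order comparisons, arithmetic or aggregations. The rewriting also depends on the rate, and we do not know whether a formula that is bounded at every rate has one keyed rewriting that works for all rates. Finally, the results have not been implemented or checked in a proof assistant. The syntactic test for keyed formulas and its row bound would be natural first additions to a verified monitor.

## References

1. A. Arasu, B. Babcock, S. Babu, J. McAlister, J. Widom. Characterizing memory requirements for queries over continuous data streams. *ACM TODS* 29(1), 2004.
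2. B. Bagheri Hariri, D. Calvanese, M. Montali, A. Deutsch. State-boundedness in data-aware dynamic systems. *KR*, 2014.
3. D. Basin, F. Klaedtke, S. Müller, E. Zălinescu. Monitoring metric first-order temporal properties. *J. ACM* 62(2), 2015.
4. A. Bauer, J.-C. Küster, G. Vegliach. From propositional to first-order monitoring. *RV*, 2013. arXiv:1303.3645.
5. M. Benedikt, C. Ley, G. Puppis. What you must remember when processing data words. *AMW*, 2010.
6. M. Bojańczyk, R. Stefański. Single-use automata and transducers for infinite alphabets. *ICALP*, 2020.
7. J. Chomicki. Efficient checking of temporal integrity constraints using bounded history encoding. *ACM TODS* 20(2), 1995.
8. T. Colcombet, C. Ley, G. Puppis. Logics with rigidly guarded data tests. *LMCS* 11(3), 2015. arXiv:1410.2022.
9. P. Erdős, R. Rado. Intersection theorems for systems of sets. *J. London Math. Soc.* 35, 1960.
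10. K. Havelund, D. Peled, D. Ulus. First order temporal logic monitoring with BDDs. *FMCAD*, 2017.
11. J. J. Huerta y Munive. Relaxing safety for metric first-order temporal logic via dynamic free variables. *RV*, 2022. arXiv:2206.08714.
12. D. Leinders, J. Van den Bussche. On the complexity of division and set joins in the relational algebra. *JCSS* 73(4), 2007.
13. L. Libkin. *Elements of Finite Model Theory*. Springer, 2004.
14. L. Lima, J. J. Huerta y Munive, D. Traytel. Explainable online monitoring of metric first-order temporal logic. *TACAS*, 2024.
15. O. Maler, A. Pnueli. Tight bounds on the complexity of cascaded decomposition of automata. *FOCS*, 1990.
16. M. Raszyk. *Efficient, Expressive, and Verified Temporal Query Evaluation*. PhD thesis, ETH Zürich, 2022.
17. S. Schmitz. Complexity hierarchies beyond Elementary. *ACM TOCT* 8(1), 2016.
18. J. Schneider, D. Basin, S. Krstić, D. Traytel. A formally verified monitor for metric first-order temporal logic. *RV*, 2019.
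19. L. Stockmeyer. *The Complexity of Decision Problems in Automata Theory and Logic*. PhD thesis, MIT, 1974.
20. S. Zingg, S. Krstić, M. Raszyk, J. Schneider, D. Traytel. Verified first-order monitoring with recursive rules. *TACAS*, 2022.
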